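# Tight Resolution Bounds for Bilinear Hotspot Detection with Small-Disc Concentric Circle Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bilinear lithography hotspot detector samples a layout at $q$ angles on each of $p$ concentric circles and thresholds a linear function of the resulting matrix. If it is to miss no hotspot, it must also flag some layouts below the printing threshold. We call their largest distance from the threshold the *resolution*, and we determine the best possible resolution up to constant factors.

We assume layouts made of boundedly many axis-parallel rectangles, a smooth and compactly supported radial coherent kernel, a threshold reached within its main lobe, and sampling discs of radius at most a small constant times $1/\max(p,q)$. With equally spaced angles the optimum is $\Theta(p^{-3/2}+q^{-1})$, so the best use of $N=pq$ samples gives $\Theta(N^{-3/5})$. With freely chosen angles it is $\Theta(p^{-3/2}+q^{-2})$, which gives $\Theta(N^{-6/7})$. The lower bounds hold for every classifier, and a classifier matrix of rank one attains them. The exponent $6/7$ is reached by a new sampling design.

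## 1. INTRODUCTION

Lithography simulation is too slow to run on every clip of a large design, so hotspots are often screened by a classifier that reads only a few samples of each clip. Its errors have two sources. One is the limited training set. The other is the sampling itself, which no amount of training can repair.

Several sampling schemes are in use. The paper [2] samples concentric squares, the paper [3] samples small discs on concentric circles, and the paper [4] selects circles by mutual information. Zhang, Zhu, Li, Young and Yu [1] introduce matrix based concentric circle sampling (MCCS), in which rows correspond to circles and columns to angles. They train a bilinear classifier with a weighted nuclear norm penalty and state an excess risk bound. That bound compares the trained classifier with the best one in its class, so it concerns only the first source of error. It leaves open how good the best classifier is, and how much could be gained from other radii, other angles or a higher rank.

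These questions are related to geometric discrepancy. The best $N$-point sets in a square measure all axis-parallel rectangles with error $\Theta(N^{-1}\log N)$ [5], and the paper [6] obtains nearly this upper bound for every measure. Such point sets need not have the product form that MCCS requires. The paper [7] studies the discrepancy of Cartesian product grids, and the paper [8] studies polar cubature for smooth integrands. We know of no earlier work that determines the optimal rectangle discrepancy of polar product grids, or the corresponding limit for hotspot detection.

We settle both. Our contributions, in the model of Section 2 and for sampling discs satisfying (2), are as follows.

- Every detector on MCCS features has resolution $\Omega(p^{-3/2}+q^{-2})$, and $\Omega(p^{-3/2}+q^{-1})$ if the angles are equally spaced. For bilinear detectors this holds even on layouts of two wide, well separated rectangles.
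- Rank-one bilinear detectors attain both bounds. A new sampling design improves the best rate from $N^{-3/5}$ to $N^{-6/7}$.
- With point samples and width and spacing rules, a nonlinear detector achieves $O(N^{-1})$. On such layouts the bilinear model therefore loses a polynomial factor.

We use several classical ideas: empty rectangles as obstructions to integration [9], the parity obstruction for linear classifiers [10], dyadic decomposition and the Koksma–Hlawka argument [5], and Richter's theorem on atomic measures [11, 12]. The main new step controls the interaction between radial and angular errors. With piecewise geometric radii, moving a layout edge only shifts the phase of the radial error, so a single choice of angles can cancel it for all edge positions.

Section 2 gives the model. Sections 3 and 4 describe the sampling design and the classifier. Section 5 proves the bounds, Section 6 compares other schemes and models, and Section 7 concludes.

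## 2. PRELIMINARIES

A *rectangle* is a set $(x_0,x_1]\times(y_0,y_1]$. Fix an integer $s\ge4$. A *layout* is a union of at most $s$ disjoint rectangles. We write $\mathbb D$ for the closed unit disc and $|M|$ for the area of $M$.

The optical kernel $h\in C^2(\mathbb R^2)$ is real and radial, say $h(z)=\bar h(|z|)$, and has compact support in the open unit disc. Put $H=\max|h|$. The amplitude that a layout $M$ produces at the clip center is
$$A(M)=\int_M h(z)\,dz .$$
We assume that $h\ge\kappa>0$ on a square $S=[-a,a]^2$, and that the threshold $\tau$ satisfies $0<\tau<A(S)$. Thus the threshold can be reached within the main lobe.

**Definition 1 (Hotspot).** *A layout $M$ is a hotspot if $A(M)\ge\tau$.*

**Definition 2 (Resolution).** *A detector has resolution $\gamma$ on a class of layouts if it flags every hotspot in the class and flags no layout in the class with $A(M)<\tau-\gamma$.*

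In the terms of [1], the accuracy is 100% and all false alarms lie within $\gamma$ of the threshold. If no class is named, we mean all layouts. We set
$$\sigma=\min\Big\{\frac\tau2,\ \frac{A(S)-\tau}4\Big\},\qquad \ell=\frac{\sigma}{2aH}.\tag{1}$$
Since $6\sigma\le A(S)\le4a^2H$, we have $\ell\le a/3$.

**Definition 3 (Clean Layout).** *A layout is clean if its rectangles have both sides at least $\ell$ and are at distance at least $\ell$ from one another in the maximum norm.*

Constants in $O$, $\Omega$ and $\Theta$ depend only on $h,a,\kappa,\tau$ and $s$. We write $\operatorname{osc}_I f=\sup_I f-\inf_I f$, and $\operatorname{frac}(t)$ for the fractional part of $t$.

## 3. LAYOUT FEATURE EXTRACTION

We first review MCCS and then present the new design.

### 3.1 Matrix based Concentric Circle Sampling

A *design* consists of radii $0<r_1<\dots<r_p\le1$ and angles $\theta_1,\dots,\theta_q$. Its sample points are $z_{ij}=r_i(\cos\theta_j,\sin\theta_j)$. It is *equiangular* if $\theta_j=\theta_0+2\pi j/q$ for some $\theta_0$.

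Given a sampling radius $\rho\in[0,1]$, the entry $\mathbf X_{ij}(M)$ of the feature matrix is the fraction of the disc of radius $\rho$ about $z_{ij}$ that $M$ covers. For $\rho=0$ it is $1_M(z_{ij})$. Our lower bounds assume small discs:
$$\rho\le\frac{\ell}{36\max(p,q)}.\tag{2}$$

A rectangle is *blind* if it meets no sampling disc. The constant in (2) is conservative. The example parameters of [1] do not meet it, although they do leave large blind rectangles. With 16 equally spaced angles starting on the horizontal axis and discs of radius 2 nm, the rectangle $(100,300]\times(2,38]$, in nanometers, is blind for all radii.

### 3.2 Graded Concentric Circle Sampling

Let $\alpha$ be the measure $r\,dr$ on $(0,1]$, and let $\beta$ be Lebesgue measure on $(0,\pi/2)$. Their product is area measure on a quarter disc. We replace them by atomic measures $\hat\alpha$ and $\hat\beta$, whose atoms will be the radii and the angles. The construction has one integer parameter $K\ge1$. Put
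$$n=2^K,\qquad n_k=2^{-k}n,\qquad m=\lceil n^{3/4}\rceil,\qquad L=\lceil 2K/3\rceil .$$

**Radial cells.** For $0\le k<K$, cut $(2^{-k-1},2^{-k}]$ into $n_k$ cells at the points $2^{-k-i/n_k}$. Add the innermost cell $(0,1/n]$. There are $2n-1$ cells. Each has length at most $1/n$, because $2^{-k}(1-2^{-1/n_k})\le 2^{-k}/n_k$.

**Angular cells.** Cut $(0,\pi/2)$ into $2m$ cells at the points $\frac\pi4(j/m)^2$ and $\frac\pi2-\frac\pi4(j/m)^2$, for $1\le j\le m$. The two end cells have length $\pi/(4m^2)$. Let $d(\theta)=\min(\theta,\pi/2-\theta)$. Since $2j+1\le3j$ for $j\ge1$, every other cell $I$ satisfies
$$|I|^2\le 8m^{-2}\inf_I d.\tag{3}$$

**Tiles.** A *phase* is one of the $2K$ functions
$$\operatorname{frac}(-n_k\log_2\cos\theta),\qquad \operatorname{frac}(-n_k\log_2\sin\theta),\qquad 0\le k<K .$$
The dyadic intervals of level $l$ are the $2^l$ equal parts of $(0,\pi/2)$. Take a phase $\chi$ and a dyadic interval $D$ of level $l\le L$. The level sets of $\chi$ are countable. We can therefore split $[0,1)$ into $2^{L-l}$ consecutive intervals $V$ so that each set $\{\theta\in D:\chi(\theta)\in V\}$ has $\beta$-measure $2^{-L}\pi/2$. These sets are the *tiles*. There are at most $2K(L+1)2^L$ of them, and they include the dyadic intervals of level $L$.

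We choose the angles by the following result.

**Richter's theorem** ([11]; see [12, Theorem 1.24]). *Given $t$ integrable real functions on a measure space, there is a nonnegative measure with at most $t$ atoms that gives each of them the same integral.*

> **Algorithm 1** Graded design
>
> 1. For each radial cell $I$, put mass $\alpha(I)$ at the $\alpha$-barycenter of $I$. This defines $\hat\alpha$.
> 2. List the functions $1_I(\theta)$ and $\theta1_I(\theta)$ for all angular cells $I$, and the indicators of all tiles.
> 3. By Richter's theorem, choose a nonnegative atomic measure $\hat\beta$ on $(0,\pi/2)$ that integrates these functions as $\beta$ does.
> 4. Use the atoms of $\hat\alpha$ as radii. Use the atoms of $\hat\beta$, repeated in each quadrant by quarter turns, as angles.

The design has $2n-1$ radii. Since $K(L+1)2^L=O(K^2n^{2/3})$, the number of angles is at most
$$4\big(4m+2K(L+1)2^L\big)\le C_1n^{3/4}\tag{4}$$
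for an absolute constant $C_1$.

## 4. BILINEAR CLASSIFIER

### 4.1 Model

A *detector* is any rule that decides from $\mathbf X(M)$ whether to flag $M$. Following [1], it is *bilinear* if it flags $M$ exactly when
$$\operatorname{tr}(\mathbf W^\top\mathbf X(M))+b\ge0 .$$
Our lower bounds allow every $\mathbf W$ and $b$, so they cover every penalty and every solver.

For the upper bounds we take a product measure $\mu=\sum_{i,j}u_iv_j\delta_{z_{ij}}$ and set
$$\mathbf W_{ij}=u_iv_j\,h(z_{ij})=\big(u_i\bar h(r_i)\big)\,v_j .\tag{5}$$
This matrix has rank at most one.

### 4.2 Reduction to Discrepancy

For a finite measure $\mu$ on $\mathbb D$, let
$$\operatorname{disc}(\mu)=\sup_Q\big|\mu(Q)-|Q\cap\mathbb D|\big|,$$
where $Q$ ranges over all rectangles.

**Lemma 1.** *The matrix (5) satisfies*
$$|\operatorname{tr}(\mathbf W^\top\mathbf X(M))-A(M)|\le\delta\tag{6}$$
*for all layouts $M$, where $\delta=O(\operatorname{disc}(\mu)+\rho^2)$. With $b=\delta-\tau$, the bilinear detector has resolution $2\delta$.*

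*Proof.* We have $h(x,y)=\iint_{\xi<x,\,\upsilon<y}\partial_1\partial_2h(\xi,\upsilon)\,d\xi\,d\upsilon$. The intersection of a rectangle with $(\xi,\infty)\times(\upsilon,\infty)$ is a rectangle or is empty. By Fubini's theorem, every layout satisfies
$$\Big|\int_M h\,d\mu-A(M)\Big|\le s\,\|\partial_1\partial_2h\|_1\operatorname{disc}(\mu).$$

Let $\zeta$ be uniform in the disc of radius $\rho$ about the origin. Then $\operatorname{tr}(\mathbf W^\top\mathbf X(M))=\mathbb E\int_{M-\zeta}h\,d\mu$. This is within $O(\operatorname{disc}(\mu))$ of
$$\mathbb E A(M-\zeta)=\int_M\mathbb E\,h(z-\zeta)\,dz .$$
Since $\mathbb E\zeta=0$, Taylor's formula gives $\mathbb E h(z-\zeta)-h(z)=O(\rho^2)$. This difference vanishes for $|z|>2$, so (6) follows.

By (6), every hotspot is flagged, and every flagged layout has $A(M)\ge\tau-2\delta$. □

## 5. THEORETICAL JUSTIFICATIONS

### 5.1 Lower Bounds

We first find a blind rectangle, and then turn it into a false alarm. Let $Z=[a-\ell,a]\times[0,\ell]$, a subset of $S$. The next lemma uses only $0<\ell\le a/3$ and (2).

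**Lemma 2.** *Under (2), $Z$ contains a blind rectangle of area at least $\frac{\ell^2}{72}(p^{-3/2}+q^{-2})$. If at most one sampling angle lies in $(0,2\pi/q)$ modulo $2\pi$, it contains one of area at least $\frac{\ell^2}{72}(p^{-3/2}+q^{-1})$.*

*Proof.* We give three constructions.

*Between circles.* Let $g=\ell/(8p)$, so that $\rho\le g$. Some interval $(t,t+4g)\subset(a-\ell,a)$ contains no radius. Put $Q=(t+g,t+2g]\times(0,\sqrt{g\ell}\,]$. Since $t\ge\ell$, every $z\in Q$ satisfies
$$t+g<|z|\le t+2g+\frac{g\ell}{2(t+2g)}<t+3g .$$
Hence $Q$ is blind. Its area is $\ell^2(8p)^{-3/2}\ge\ell^2p^{-3/2}/36$.

*Between rays.* Let $g=\ell/(6q)$, so that $\rho\le g/4$. Consider the square of side $\ell/2$ concentric with $Z$. The points within $g$ of a given line cover area at most $\sqrt2\,g\ell$ of it. As $q\sqrt2\,g\ell<\ell^2/4$, some point of this square is farther than $g$ from all $q$ sampling rays. The square of side $g$ centered at that point lies in $Z$ and is farther than $g-g/\sqrt2>\rho$ from all rays. It is blind and has area $\ell^2q^{-2}/36$.

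*Along the axis.* Assume the condition on the angles. Let $g=\ell/(9q)$, so that $\rho\le g/4$. Consider
$$Q_1=(a-\ell,a]\times(g,2g],\qquad Q_2=(a-\ell,a]\times(8g,9g].$$
A sample point $(x,y)$ within $\rho$ of either rectangle has $x\in[a/2,3a/2]$. For $Q_1$ its slope $y/x$ lies in $(0,5g/a)$, and for $Q_2$ it lies in $(5g/a,19g/a)$. If neither rectangle were blind, two distinct sampling angles would lie in $(0,19g/a)\subset(0,2\pi/q)$. So one of them is blind, and its area is $\ell^2/(9q)$.

Each claim follows by taking the larger of two of these rectangles. □

A blind rectangle may be too thin to be a legal feature. The next lemma shows that it still defeats bilinear detectors on clean layouts.

**Lemma 3.** *Let $Q\subset Z$ be a blind rectangle of positive area, and put $\gamma=A(Q)/2$. There are four clean layouts $M_{ij}$, $i,j\in\{0,1\}$, of two rectangles each, such that*
$$A(M_{00})=A(M_{11})=\tau,\qquad A(M_{01})=A(M_{10})=\tau-\gamma,\tag{7}$$
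$$\mathbf X(M_{00})+\mathbf X(M_{11})=\mathbf X(M_{01})+\mathbf X(M_{10}).\tag{8}$$
*Moreover, $Q\subset M_{11}$, and $M_{11}\setminus Q$ is a layout.*

*Proof.* Write $Q=(\xi_0,\xi_1]\times(\upsilon_0,\upsilon_1]$, and put
$$P_{ij}=(a-2\ell,\xi_i]\times(-\ell,\upsilon_j]\subset S .$$
These rectangles have sides between $\ell$ and $2\ell$, and
$$\sum_{i,j}(-1)^{i+j}1_{P_{ij}}=1_Q.\tag{9}$$

We add a second rectangle to adjust the amplitudes. Let $e_{ij}$ be the value prescribed for $A(M_{ij})$ in (7), minus $A(P_{ij})$. By (9),
$$e_{00}+e_{11}-e_{01}-e_{10}=2\gamma-A(Q)=0.\tag{10}$$
Also $\tau-\sigma\le e_{ij}\le\tau$, because $A(P_{ij})$ and $\gamma$ are nonnegative and their sum is at most $\frac92H\ell^2\le2aH\ell=\sigma$.

The function $\Gamma(x)=A((-a,x]\times(-a,a])$ increases continuously from $0$ to $A(S)$ on $[-a,a]$, with slope at most $2aH=\sigma/\ell$. Choose $c_i$ and $c'_j$ so that
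$$\Gamma(c_i)=\sigma+e_{00}-e_{i0}\in[0,2\sigma],\qquad \Gamma(c'_j)=\sigma+e_{0j}\in[0,A(S)-3\sigma].$$
By (10), $\Gamma(c'_j)-\Gamma(c_i)=e_{ij}\ge\sigma$. The slope bound now gives $c'_j-c_i\ge\ell$ and $c'_j\le a-3\ell$.

Put $T_{ij}=(c_i,c'_j]\times(-a,a]$. Then $M_{ij}=P_{ij}\cup T_{ij}$ is clean and satisfies (7). The indicator of $T_{ij}$ is a function depending only on $j$ minus a function depending only on $i$, so its alternating sum vanishes. By (9), the alternating sum of the matrices $\mathbf X(M_{ij})$ is $\mathbf X(Q)=0$. This is (8).

Finally, $Q$ is a corner of $P_{11}$, so $M_{11}\setminus Q$ is a union of three disjoint rectangles. □

**Theorem 1.** *Fix any design and any $\rho$ satisfying (2). Let $\varepsilon=p^{-3/2}+q^{-1}$ if the design is equiangular, and $\varepsilon=p^{-3/2}+q^{-2}$ otherwise.*

*(a) No detector has resolution smaller than $\kappa\ell^2\varepsilon/72$.*

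*(b) No bilinear detector has resolution smaller than $\kappa\ell^2\varepsilon/144$, even on clean layouts of two rectangles.*

*Proof.* Lemma 2 gives a blind rectangle $Q\subset Z$ with $A(Q)\ge\kappa\ell^2\varepsilon/72$. Apply Lemma 3.

For (a), the hotspot $M_{11}$ has the same feature matrix as $M_{11}\setminus Q$, whose amplitude is $\tau-A(Q)$. Both must be flagged.

For (b), the hotspots $M_{00}$ and $M_{11}$ must have nonnegative scores $\operatorname{tr}(\mathbf W^\top\mathbf X)+b$. By (8), so does $M_{01}$ or $M_{10}$. □

The same example applies to the training loss of [1]. Give $M_{ij}$ its true label $(-1)^{i+j}$. By (8) and the inequality $(1-t)_+\ge1-t$, the average hinge loss on the four layouts is at least 1 for every $(\mathbf W,b)$. This is the loss of the zero classifier.

### 5.2 Matching Upper Bounds

Suppose that a measure on $\mathbb D$ gives no mass to the axes and is invariant under quarter turns. A rectangle meets each open quadrant in a signed sum of at most four boxes with a corner at the origin. Boxes with open sides are monotone limits of closed ones. Hence the discrepancy is at most 16 times the largest error on a box $[0,x]\times[0,y]$ with $0<x,y\le1$.

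Fix such a box. Its part in the quarter disc is $\{r\le R(\theta)\}$, where
$$R(\theta)=\min\{x/\cos\theta,\ 1,\ y/\sin\theta\}.$$
The range $(0,\pi/2)$ splits into three consecutive, possibly empty, intervals $J_1,J_2,J_3$ on which the three terms attain the minimum in this order.

Put $E(r)=\hat\alpha((0,r])-r^2/2$ and $\nu=\hat\beta-\beta$. The error of $\hat\alpha\otimes\hat\beta$ on the box is
$$\int E(R)\,d\beta\ +\ \int\frac{R^2}2\,d\nu\ +\ \int E(R)\,d\nu .\tag{11}$$
We call these the radial, angular and mixed errors. The next three lemmas bound them with absolute constants, uniformly in $x$ and $y$.

We use two elementary estimates. Suppose that two nonnegative measures on an interval $I$ have the same mass $w$. Their integrals of a continuous function $f$ differ by at most
$$w\operatorname{osc}_If.\tag{12}$$
If their first moments also agree and $f$ is piecewise $C^1$, subtracting a linear function from $f$ gives the bound
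$$w\,|I|\operatorname{osc}_If'.\tag{13}$$

Let $0<\eta\le1$. We call $\hat\alpha$ an *$\eta$-rule* if it arises as follows. Partition $(0,1]$ into finitely many cells of length at most $\eta$. On each cell $I$, replace $\alpha$ by a nonnegative measure on $\bar I\setminus\{0\}$ with the same mass and, except possibly on the innermost cell, the same first moment. The graded design uses a $1/n$-rule.

**Lemma 4.** *For every $\eta$-rule, the radial error is $O(\eta^{3/2})$.*

*Proof.* By Fubini's theorem, the error is $\int\phi\,d(\hat\alpha-\alpha)$, where
$$\phi(r)=\beta\{R\ge r\}=\Big(\frac\pi2-\omega_x(r)-\omega_y(r)\Big)_+,\qquad\omega_t(r)=\arccos\min(1,t/r).$$
The function $\phi$ vanishes exactly when $r\ge\sqrt{x^2+y^2}$. For $t<r\le1$, the derivative $\omega_t'(r)=t/(r\sqrt{r^2-t^2})$ is positive and decreasing, and
$$r\omega_t'(r)\le(r-t)^{-1/2}.\tag{14}$$

Let $r_I$ be the left endpoint of a cell $I$. The cells with $r_I<\eta$ have total mass at most $2\eta^2$, so they contribute $O(\eta^2)$ by (12). Every remaining cell has $\alpha(I)\le2\eta r_I$.

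Call a remaining cell exceptional if its closure meets $[x,x+\eta]$, $[y,y+\eta]$ or the point $\sqrt{x^2+y^2}$. The exceptional cells lie in three intervals of length at most $3\eta$. By (12), each contributes at most $2\eta\int_Ir(\omega_x'+\omega_y')\,dr$. By (14), their total is $O(\eta^{3/2})$.

On each other cell, $\phi$ is identically zero or equals $\pi/2-\omega_x-\omega_y$. For $t=x$ and for $t=y$, either $\omega_t$ vanishes on the cell or the cell lies to the right of $t+\eta$. By (13), these cells contribute at most
$$2\eta^2\sum_{t=x,y}\int_{(t+\eta,1]}r|\omega_t''(r)|\,dr .$$
Integration by parts and (14) bound each integral by $\eta^{-1/2}+\pi/2$. □

**Lemma 5.** *For the graded design, the angular error is $O(n^{-3/2})$.*

*Proof.* The function $f=R^2/2$ is continuous and takes values in $[0,1/2]$. On $J_3$ it is decreasing and convex, and $|f'|=R^2\cot\theta\le1/\theta$. Therefore
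$$\int_{J_3}\theta f''(\theta)\,d\theta=\big[\theta f'-f\big]_{\partial J_3}\le\frac32 .$$
The symmetric estimates hold on $J_1$, with $\pi/2-\theta$ in place of $\theta$. On $J_2$ the function is constant.

Thus $|f'|\le1/d$ wherever $f'$ exists, and each of the at most two jumps of $f'$ has size at most $2/d$. If $\mathcal V$ denotes the variation measure of $f'$, then
$$\int d(\theta)\,\mathcal V(d\theta)\le\frac32+\frac32+2+2=7 .$$

The measures $\hat\beta$ and $\beta$ have the same mass and first moment on every angular cell. By (13) and (3), the cells other than the two end cells contribute at most $\sum_I|I|^2\mathcal V(I)\le56m^{-2}$. By (12), the end cells contribute at most $m^{-2}$. Finally, $m^{-2}\le n^{-3/2}$. □

For the mixed error, the size of $E$ alone gives only $O(1/n)$. The geometric radii and the tiles supply the missing cancellation.

**Lemma 6.** *For the graded design, the mixed error is $O(n^{-3/2})$.*

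*Proof.* *Step 1: discrepancy of the phases.* We claim that for every phase $\chi$ and all intervals $J\subset(0,\pi/2)$ and $V\subset[0,1)$,
$$\big|\nu\{\theta\in J:\chi(\theta)\in V\}\big|\le\Delta:=(4L+6)\,2^{-L}\frac\pi2 .\tag{15}$$
The measure $\nu$ gives each tile mass zero. Since $\beta$ and $\hat\beta$ are nonnegative, it gives each subset of a tile mass at most $2^{-L}\pi/2$ in absolute value.

The interval $J$ is a disjoint union of at most $2(L+1)$ dyadic intervals of level at most $L$, and at most two subsets of dyadic intervals of level $L$. For each whole dyadic interval $D$, the set $\{\theta\in D:\chi(\theta)\in V\}$ is a disjoint union of whole tiles and at most two subsets of tiles. At most $4L+6$ partial tiles occur in all, which proves (15).

*Step 2: periodicity of $E$.* The function $E$ vanishes at all endpoints of radial cells. The cells in $(2^{-k-1},2^{-k}]$ are dilates of one another. Dilation by a factor $\lambda$ maps barycenters to barycenters and multiplies masses by $\lambda^2$. Since $n_k\log_2r$ is an integer at each cell endpoint,
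$$E(r)=r^2\,\psi_k(n_k\log_2r)\qquad\text{for }2^{-k-1}<r\le2^{-k},\tag{16}$$
where $\psi_k$ has period 1.

On the closure of such a cell $I$, we have $|E|\le\alpha(I)$, and the variation of $E$ is at most $2\alpha(I)$. Moreover,
$$\frac{\alpha(I)}{r_I^2}=\frac{4^{1/n_k}-1}2\le\frac3{2n_k}.$$
Multiplying $E$ by the monotone function $r^{-2}$ gives
$$\sup|\psi_k|+\operatorname{Var}\psi_k\le\frac{4\alpha(I)}{r_I^2}\le\frac6{n_k},\tag{17}$$
where the variation is taken over one period.

*Step 3: summation.* The interval $J_2$ contributes nothing, because $E(1)=0$. The set $\{R\le1/n\}$ contributes at most $\pi/(2n^2)$, because $|E(R)|\le1/(2n^2)$ there and $\nu$ has total variation at most $\pi$.

The rest consists, for each $k$, of at most two intervals $J$, one in $J_1$ and one in $J_3$, on which $2^{-k-1}<R\le2^{-k}$. Consider $J\subset J_1$; the other case is the same with $y$ and the sine. By (16),
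$$E(R(\theta))=R(\theta)^2\,G(\chi(\theta))\qquad\text{on }J,$$
where
$$\chi(\theta)=\operatorname{frac}(-n_k\log_2\cos\theta),\qquad G(t)=\psi_k(n_k\log_2x+t).$$
The edge position $x$ shifts the argument of $\psi_k$ but does not change the phase $\chi$.

On $[0,1)$, write $G=G(0)+G_+-G_-$, with $G_\pm$ nonnegative and nondecreasing. By (17), this can be done with $|G(0)|+\sup G_++\sup G_-\le6/n_k$. The function $R^2$ is monotone on $J$ and at most $4^{-k}$. A nonnegative monotone function is the integral of the indicators of its superlevel sets, and these sets are intervals. Applying this to $R^2$ and $G_\pm$, and then using (15), we obtain
$$\Big|\int_JE(R)\,d\nu\Big|\le4^{-k}\cdot\frac6{n_k}\cdot\Delta=\frac{6\cdot2^{-k}\Delta}n .$$
The sum over all $J$ is at most $24\Delta/n=O(Kn^{-5/3})=O(n^{-3/2})$. □

**Theorem 2.** *Let $0\le\rho\le1$.*

*(a) Take an equiangular design with $r_p=1$ and $r_i-r_{i-1}\le\eta\le1$ for all $i$, where $r_0=0$. Some bilinear detector of rank at most one has resolution $O(\eta^{3/2}+q^{-1}+\rho^2)$.*

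*(b) For all $p$ and $q$, there is a design on which a bilinear detector of rank at most one has resolution $O(p^{-3/2}+q^{-2}+\rho^2)$.*

*Proof.* By Lemma 1, it suffices to give product measures of discrepancy $O(\eta^{3/2}+q^{-1})$ and $O(p^{-3/2}+q^{-2})$, respectively.

(a) Put the $\alpha$-mass of $(0,r_1]$ at $r_1$. Split the mass of each later cell $(r_{i-1},r_i]$ between its endpoints so that the first moment is preserved. This is an $\eta$-rule. By Lemma 4, its product with Lebesgue measure on the full circle has discrepancy $O(\eta^{3/2})$.

Now give each of the $q$ angles weight $2\pi/q$. A rectangle meets a circle in at most four arcs, and the angle of each arc is measured with error at most $2\pi/q$. The total radial mass is $1/2$, so the discrepancy grows by at most $4\pi/q$.

(b) Let $n\ge2$ be the largest power of two with $2n\le p$ and $C_1n^{3/4}\le q$. If there is none, then $p^{-3/2}+q^{-2}$ is bounded below by a positive constant, and the zero measure suffices.

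Otherwise, maximality gives $n^{-3/2}=O(p^{-3/2}+q^{-2})$. By (4), the graded design fits into a $p\times q$ matrix, which we fill up with radii and angles of weight zero. By (11) and Lemmas 4–6, its discrepancy is $O(n^{-3/2})$. □

**Corollary 1.** *Under (2), the optimal resolution is $\Theta(p^{-3/2}+q^{-1})$ over equiangular designs and $\Theta(p^{-3/2}+q^{-2})$ over all designs. Optimizing subject to $pq\le N$ gives $\Theta(N^{-3/5})$ and $\Theta(N^{-6/7})$. These orders are the same for arbitrary, bilinear and rank-one detectors. For the last two they also hold on clean layouts.*

*Proof.* Combine Theorem 1 with Theorem 2, using $r_i=i/p$ in part (a), and note that (2) gives $\rho^2\le p^{-3/2}$.

If $\varepsilon=p^{-3/2}+q^{-2}$, then $p\ge\varepsilon^{-2/3}$ and $q\ge\varepsilon^{-1/2}$, so $N\ge\varepsilon^{-7/6}$. The choice $p=\lfloor N^{4/7}\rfloor$, $q=\lfloor N^{3/7}\rfloor$ attains this order. In the equiangular case the same argument gives $N\ge\varepsilon^{-5/3}$, attained by $p=\lfloor N^{2/5}\rfloor$, $q=\lfloor N^{3/5}\rfloor$. □

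By Lemma 2 and the proof of Theorem 2, the same two orders give the least rectangle discrepancy of a weighted $p\times q$ polar grid, with equal and with free angles.

## 6. COMPARISONS

Table 1 collects the bounds for point sampling. The first and last rows are proved below.

**Table 1: Best resolution with $N$ point samples**

| Sampling | Detector | Layouts | Resolution |
|---|---|---|---|
| Axis-parallel Cartesian grid | arbitrary | all | $\Omega(N^{-1/2})$ |
| Circles, equal angles | rank one or arbitrary | all | $\Theta(N^{-3/5})$ |
| Circles, free angles | rank one or arbitrary | all | $\Theta(N^{-6/7})$ |
| Circles, free angles | bilinear | clean | $\Theta(N^{-6/7})$ |
| Circles, equal angles | arbitrary | clean | $O(N^{-1})$ |

### 6.1 Comparison with Cartesian Sampling

A Cartesian grid of $N$ points has at most $\sqrt N$ rows or at most $\sqrt N$ columns. Hence $Z$ contains a blind strip of area $\Omega(N^{-1/2})$. Lemma 3 does not use the positions of the samples, so the proof of Theorem 1 gives resolution $\Omega(N^{-1/2})$. In this model, the concentric circles of [1, 3] are therefore polynomially better than an axis-parallel grid, even with equal angles.

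### 6.2 Comparison with Nonlinear Detectors

By Corollary 1, a nonlinear detector gains only a constant factor on general layouts. On clean layouts it can gain much more.

**Theorem 3.** *There is a constant $p_0$ with the following property. For $\rho=0$ and the equiangular design with $q$ angles and radii $i/p_0$, $1\le i\le p_0$, some detector has resolution $O(1/q)=O(1/N)$ on clean layouts.*

*Proof.* Choose $0<\lambda\le\ell/2$ so that $h$ is supported in the disc of radius $1-\lambda$. Put $p_0=\lceil8/\lambda^2\rceil$ and $\delta=\pi/q$. If $\delta\ge\lambda/4$, flagging every layout suffices, since $A$ is bounded. Assume $\delta<\lambda/4$.

Let $M$ and $M'$ be clean layouts with the same feature matrix. Suppose that a point $z\in M\setminus M'$ lies in the support of $h$ and is farther than $\delta$ from each of the at most $8s$ lines that contain an edge of either layout.

The rectangle of $M$ containing $z$ has sides at least $2\lambda$. So there is a closed axis-parallel square of side $\lambda$ that contains $z$ and whose $\delta$-neighborhood lies in this rectangle. Since $\lambda+2\delta<\ell$, the neighborhood meets at most one rectangle of $M'$. If it meets one, some coordinate of $z$ is outside the corresponding range of that rectangle by more than $\delta$. In either case, a horizontal or vertical segment of length $\lambda$ through $z$ has its closed $\delta$-neighborhood in $M\setminus M'$.

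This segment lies in $\mathbb D$. Along it, the squared distance from the origin varies by at least $\lambda^2/4$, so the distance varies by at least $\lambda^2/8\ge1/p_0$. The segment therefore meets a sampling circle. Some sample point is within $\delta$ of the crossing, and it lies in $M\setminus M'$. This contradicts the equality of the feature matrices.

By symmetry, $M$ and $M'$ differ on the support of $h$ only within $8s$ strips of width $2\delta$. Hence $|A(M)-A(M')|\le32sH\delta$. Flagging exactly the feature matrices of clean hotspots gives the claimed resolution. □

### 6.3 Comparison with Partially Coherent Imaging

For arbitrary detectors, the same exponents hold for an intensity given by a finite sum of coherent systems [13],
$$\mathcal I(M)=\sum_k\Big|\int_Mh_k(z)\,dz\Big|^2 .$$
Here the kernels $h_k$ are complex $C^2$ functions with compact support in the open unit disc. They need not be radial.

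**Corollary 2.** *Replace $A$ by $\mathcal I$ in Definitions 1 and 2. Suppose that $\operatorname{Re}\sum_kh_k(z)\overline{h_k(z')}\ge\kappa>0$ on $S\times S$ and that $0<\tau<\mathcal I(S)$. There is $c>0$ such that, for $\rho\le c/\max(p,q)$, the optimal resolution of arbitrary detectors is $\Theta(p^{-3/2}+q^{-1})$ over equiangular designs and $\Theta(p^{-3/2}+q^{-2})$ over all designs. The constants depend on the kernels, $a$, $\kappa$, $\tau$ and $s$.*

*Proof.* The proof of (6) does not use radial symmetry. Apply it to the real and imaginary parts of each $h_k$, with the measures from Theorem 2. Squaring and summing the estimates approximates $\mathcal I$ uniformly to the stated order. Thresholding as in Lemma 1 gives the upper bounds.

For the lower bounds, let $\Lambda=\sum_k\|h_k\|_\infty^2$, so that $\mathcal I(M)\le\Lambda|M|^2$. Choose $0<\ell\le a/3$ with $\Lambda\ell^4<\tau$, put $c=\ell/36$, and take $Q$ from Lemma 2. As $t$ runs from $-a$ to $a$, the intensity of
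$$M_t=Q\cup\big((-a,t]\times(-a,a]\big)$$
moves continuously from $\mathcal I(Q)<\tau$ to $\mathcal I(S)>\tau$. Choose $t$ with $\mathcal I(M_t)=\tau$. The layouts $M_t$ and $M_t\setminus Q$ have at most four rectangles each and the same feature matrix. Their intensities differ by at least
$$\kappa\big(|M_t|^2-|M_t\setminus Q|^2\big)\ge\kappa|Q||M_t|\ge\kappa|Q|\sqrt{\tau/\Lambda}.\qquad\square$$

## 7. CONCLUSION

We have determined how far bilinear hotspot detection on concentric circles can be improved, for rectangle layouts, a smooth radial kernel and small sampling discs. Equal angles limit $N$ samples to resolution of order $N^{-3/5}$. The graded design reaches $N^{-6/7}$ with a rank-one classifier. No choice of radii, angles, rank or penalty lets a bilinear detector beat that order, even on clean layouts.

These are worst-case bounds. The constants have not been optimized, and we make no claim about benchmark performance at current matrix sizes. The lower bounds do not cover large overlapping sampling discs. It also remains open whether a low-rank detector can reach $N^{-6/7}$ with equally spaced radii.

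## 8. REFERENCES

[1] H. Zhang, F. Zhu, H. Li, E. F. Y. Young, and B. Yu. Bilinear lithography hotspot detection. In *ACM International Symposium on Physical Design (ISPD)*, 2017.

[2] A. Gu and A. Zakhor. Optical proximity correction with linear regression. *IEEE Transactions on Semiconductor Manufacturing*, 21(2):263–271, 2008.

[3] T. Matsunawa, B. Yu, and D. Z. Pan. Optical proximity correction with hierarchical Bayes model. In *Proceedings of SPIE*, volume 9426, 2015.

[4] H. Zhang, B. Yu, and E. F. Y. Young. Enabling online learning in lithography hotspot detection with information-theoretic feature optimization. In *IEEE/ACM International Conference on Computer-Aided Design (ICCAD)*, 2016.

[5] J. Matoušek. *Geometric Discrepancy*. Springer, 2010.

[6] C. Aistleitner, D. Bilyk, and A. Nikolov. Tusnády's problem, the transference principle, and non-uniform QMC sampling. arXiv:1703.06127, 2017.

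[7] F. Pillichshammer. Tractability properties of the weighted star discrepancy of regular grids. arXiv:1710.00573, 2017.

[8] O. Kounchev and H. Render. A new cubature formula with weight functions on the disc, with error estimates. arXiv:1509.00283, 2015.

[9] V. Temlyakov. Connections between numerical integration, discrepancy, dispersion, and universal discretization. arXiv:1812.04489, 2018.

[10] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[11] H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der Deutschen Gesellschaft für Versicherungsmathematik*, 3:147–162, 1957.

[12] K. Schmüdgen. *The Moment Problem*. Springer, 2017.

[13] Y. C. Pati and T. Kailath. Phase-shifting masks for microlithography: automated design and mask requirements. *Journal of the Optical Society of America A*, 11(9):2438–2452, 1994.
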